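\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}
\usepackage[lmargin=3cm,rmargin=3cm,tmargin=3cm,bmargin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{main-result*}{Main result}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\tr}{\operatorname{Tr}}

\title[Near-Ramanujan quantum tensor product expanders]{Near-Ramanujan quantum tensor product expanders from classical expanders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that any family of bounded-degree classical expanders can be turned into a fixed number $d\geq2$ of random unitary matrices, with $d^{O(1)}$ non-zero entries per row and column, that are strongly asymptotically free in every fixed tensor power, away from the invariant vectors. As a consequence, for fixed $d$, $t$ and $\varepsilon>0$, we construct in deterministic polynomial time, in every large dimension $n$, a quantum $t$-copy tensor product expander of degree $d$ whose expansion parameter is at most $2\sqrt{d-1}/d+\varepsilon$. This is optimal up to $\varepsilon$. When $n$ is a power of two, the unitaries can be given by circuits of size polynomial in $\log n$, specified by a seed of $O(\log n)$ bits. The same results hold for orthogonal and permutation matrices. The proof shows that, under a girth condition, a constant spectral gap for the mean of the random matrices already forces the optimal bound for the matrices themselves.
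\end{abstract}

\maketitle

\section{Introduction}

\subsection{Quantum expanders and tensor product expanders} \hfill\vspace{0.1cm}

Given unitaries $U_1,\ldots,U_d\in\mathrm U(n)$ and an integer $t\geq1$, consider the quantum channel that picks one of them at random and applies it to $t$ copies of an $n$-dimensional system:
\[ \Phi^{(t)}:X\in\mathcal M_{n^t}(\C)\mapsto\frac1d\sum_{s=1}^dU_s^{\otimes t}X(U_s^*)^{\otimes t}\in\mathcal M_{n^t}(\C). \]
For $a,b\geq0$, set $\sigma_{a,b}(U)=U^{\otimes a}\otimes\overline U^{\otimes b}$, and let $\Pi_{a,b}$ be the orthogonal projection onto the vectors fixed by this representation of $\mathrm U(n)$. The matrix of $\Phi^{(t)}$ is
\[ M^{(t)}=\frac1d\sum_{s=1}^d\sigma_{t,t}(U_s), \]
while $\Pi_{t,t}$ is the matrix of the channel that applies a Haar distributed unitary to the $t$ copies. Following Hastings and Harrow \cite{HH}, the tuple $(U_1,\ldots,U_d)$ is called a \emph{$t$-copy tensor product expander} of degree $d$ when its \emph{expansion parameter} $\|M^{(t)}-\Pi_{t,t}\|_\infty$ is bounded away from $1$.

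For $t=1$ this parameter is the second singular value of the channel, and one recovers quantum expanders with unitary Kraus operators. The parameter is non-decreasing in $t$, and it controls how fast random products of the $U_s$ approach a unitary $t$-design. For fixed $d$ and $t$, every tuple satisfies
\begin{equation}\label{eq:AB}
\big\|M^{(t)}-\Pi_{t,t}\big\|_\infty\geq\frac{2\sqrt{d-1}}d-o(1)\qquad\text{as }n\to\infty,
\end{equation}
see \cite{Hastings} and \cite[Lemma 1.4]{Lancien}. We call a construction \emph{near-Ramanujan} if it attains $2\sqrt{d-1}/d+\varepsilon$ for any prescribed $\varepsilon>0$.

\subsection{Strong convergence} \hfill\vspace{0.1cm}

The constant in \eqref{eq:AB} comes from the free group $\F_d$ on generators $g_1,\ldots,g_d$. If $\lambda$ denotes its regular representation, then
\begin{equation}\label{eq:AO}
\big\|\lambda(g_1)+\cdots+\lambda(g_d)\big\|=2\sqrt{d-1}
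\end{equation}
for $d\geq2$ \cite{AO}. For $w\in\F_d$, let $U_w$ be the unitary obtained by substituting $U_s$ for $g_s$. For an element $p=\sum_wp(w)w$ of the group algebra $\C[\F_d]$, set
\[ p_{a,b}(U):=\sum_wp(w)\big(\sigma_{a,b}(U_w)-\Pi_{a,b}\big). \]
This is $p$ evaluated in the representation $\sigma_{a,b}$, with the invariant vectors removed. A sequence of tuples \emph{converges strongly} (or is strongly asymptotically free) in $\sigma_{a,b}$ if $\|p_{a,b}(U)\|_\infty\to\|\lambda(p)\|$ for every $p$. By \eqref{eq:AO}, strong convergence in $\sigma_{t,t}$ implies that \eqref{eq:AB} is asymptotically an equality.

\subsection{Earlier work and our contribution} \hfill\vspace{0.1cm}

Independent Haar unitaries have all of these properties. Hastings \cite{Hastings} showed that they yield near-Ramanujan quantum expanders, and tensor powers were first treated in \cite{HH}. Bordenave and Collins \cite{BC24} proved strong convergence in each $\sigma_{a,b}$, and Magee and de la Salle \cite{MdlS} allowed $a+b$ to be a small power of $n$. For uniform permutations, see \cite{BC19,CGTvH,Cassidy}.

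Haar unitaries are dense and require much randomness. Lancien and Youssef \cite{LY} proposed to start from a classical expander instead, and to use it as the variance profile of Kraus operators with independent entries. They obtained a second singular value of order $1/\sqrt d$ for $d\geq(\log n)^{12}$. They also raised three questions: whether such constructions can be derandomized, whether correlated entries (in particular unitary Kraus operators) can be handled, and what happens for tensor powers. Lancien \cite{Lancien} addressed the last two for unitaries sampled from a design, when $d\gg(\log n)^4$.

For fixed $d$, the deterministic results are as follows. When $t=1$, arithmetic methods give Ramanujan quantum expanders of special degrees \cite{Harrow,IJJS,Jain}, and the case of arbitrary degrees is listed as open in \cite{Jain}. For general $t$, there are explicit tensor product expanders with a constant gap \cite{HL,Sen}, even uniformly in $t$ \cite{ABHHT}, and the amplification method of \cite{JMRW} brings the expansion parameter down to $d^{-1/2+o(1)}$. To our knowledge, no polynomial time construction reaching even $O(1/\sqrt d)$ was available for general $t$. Replacing Haar unitaries by designs in the trace method does not suffice, since a design of order $\log n$ requires of order $(\log n)^2$ random bits. For graphs, on the other hand, near-Ramanujan constructions of every degree are due to Mohanty, O'Donnell and Paredes \cite{MOP}. O'Donnell and Wu \cite{OW} extended them to general polynomials in permutation matrices, in the standard representation.

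We address the three questions of \cite{LY} at once, for fixed $d$ and with the sharp constant. The construction has three steps.
\begin{enumerate}
\item Take a bipartite expander $G$ of bounded degree with $n$ edges, and index the coordinates of $\C^n$ by these edges.
\item At each left vertex, apply a small random unitary to the incident edges. Do the same at the right vertices, and repeat $O(\log d)$ times. Let $V_1,\ldots,V_d$ be independent copies of the resulting matrix.
\item Permute the rows and the columns of each $V_s$, in a deterministic way that prevents short cycles between their supports. This gives $U_1,\ldots,U_d$.
\end{enumerate}

\begin{main-result*}[Informal]
Fix $d\geq2$ and a family of bounded-degree expanders. The unitaries $U_1,\ldots,U_d$ above have $d^{O(1)}$ non-zero entries per row and column, and almost surely they converge strongly in every fixed representation $\sigma_{a,b}$ with $a+b\geq1$. Moreover, for fixed $d$, $t$ and $\varepsilon>0$, and every large $n$, one can find in deterministic time $n^{O(1)}$ unitaries of this form such that
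\[ \big\|M^{(t)}-\Pi_{t,t}\big\|_\infty\leq\frac{2\sqrt{d-1}}d+\varepsilon. \]
\end{main-result*}

The precise statements are Theorems \ref{th:random} and \ref{th:deterministic} and Corollary \ref{cor:TPE}. Theorem \ref{th:circuits} provides efficient circuits. The sparsity depends neither on $t$ nor on $\varepsilon$, and for $t\geq2$ it has to grow polynomially with $d$ (see Section \ref{sec:conclusion}).

The proof uses the trace method, but needs neither Weingarten calculus nor an enumeration of paths in $G$. We cut a word into windows, and in each window we separate the product of the means from the remainder. The product of the means is exponentially small, because $G$ is an expander. The girth condition shows that, with few exceptions, a remainder can survive the expectation only if its window is repeated elsewhere in the word. The surviving terms are bounded by their operator norm, and the Cauchy--Schwarz inequality turns repetitions into exactly the norm $\|\lambda(p)\|$.

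Several ingredients come from earlier work. Derandomizing a trace estimate for a sparse matrix by almost independent bits goes back to Bilu and Linial \cite{BL}, and combining this with the scarcity of short cycles to get the sharp constant is the strategy of \cite{MOP}. The matrices $V_s$ are relatives of the zig-zag product \cite{RVW}. Splittings of walks on the free group similar to Lemma \ref{lem:factor} appear in \cite{CGTvH,MdlS}. In Lemma \ref{lem:gap}, we rely on \cite{CLR,AAV} for the symmetric group, and the passage to the unitary group through set partitions follows an idea of Harrow and Low \cite{HL}.

\subsection{Organization and notation} \hfill\vspace{0.1cm}

Section \ref{sec:technical} introduces a sparse random unitary model and bounds its operator norms under three assumptions. Section \ref{sec:application} verifies these assumptions for any classical expander and then removes the randomness. Section \ref{sec:conclusion} discusses limitations and open questions.

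Throughout, $d\geq2$ and
\[ \theta:=\frac1{\sqrt{2d-1}}. \]
We write $\|\cdot\|_k$ for Schatten norms, $\|\cdot\|_\infty$ for the operator norm of a matrix, $s_2(\cdot)$ for its second singular value, and $[n]=\{1,\ldots,n\}$. The symbol $\K$ stands for one of three families of groups: $\K(k)$ is the unitary group $\mathrm U(k)$, the orthogonal group $\mathrm O(k)$, or the group $\mathrm S(k)$ of permutation matrices. From now on $\Pi_{a,b}$ is the projection onto the vectors fixed by $\sigma_{a,b}(\K(n))$, also in the definition of $p_{a,b}(U)$. When $a,b$ are understood we write $\sigma$ and $\Pi$, and we set $T=a+b$.

\section{Operator norm estimate for a sparse random unitary model} \label{sec:technical}

\subsection{The model} \label{sec:model} \hfill\vspace{0.1cm}

Let $G$ be a bipartite graph, possibly with multiple edges, whose degrees are at most $\Delta$ and whose edge set $\mathcal E$ has $n$ elements. The \emph{star} of a vertex is the set of edges incident to it. The stars of the left vertices partition $\mathcal E$. A \emph{left layer} is a matrix on $\C^{\mathcal E}$ that is block diagonal for this partition, the \emph{block} at a vertex of degree $k$ being an element of $\K(k)$. Right layers are defined in the same way.

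Fix a \emph{depth} $J\geq1$. For $s\in[d]$, let
\[ V_s=B_{s,1}B_{s,2}\cdots B_{s,2J}, \]
where $B_{s,j}$ is a random left layer for odd $j$ and a random right layer for even $j$. A \emph{wiring} is a deterministic family of bijections $\alpha_s,\beta_s:[n]\to\mathcal E$, $s\in[d]$. Given a wiring, we define $U_s\in\K(n)$ by
\begin{equation}\label{eq:model}
U_s(x,y)=V_s\big(\alpha_s(x),\beta_s(y)\big),\qquad x,y\in[n].
\end{equation}
Each row and each column of $U_s$ has at most $\Delta^{2J}$ non-zero entries.

The \emph{network} of the wiring is the following graph. Take disjoint copies $G_1,\ldots,G_d$ of $G$, and $n$ further vertices, called \emph{sites} and indexed by $[n]$. For each site $x$ and each $s\in[d]$, join $x$ to the left endpoint of $\alpha_s(x)$ in $G_s$ and to the right endpoint of $\beta_s(x)$ in $G_s$. These $2dn$ new edges are called \emph{links}.

\begin{assumption}\label{a:indep}
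All the blocks of the $2dJ$ layers are independent.
\end{assumption}

\begin{assumption}\label{a:girth}
For some constant $\mathbf c>0$, every cycle of the network that contains a site has length at least $\mathbf c\log n$.
\end{assumption}

\begin{assumption}\label{a:mean}
For the representation $\sigma=\sigma_{a,b}$ under consideration and every $s\in[d]$,
\[ \big\|\E\,\sigma(U_s)-\Pi\big\|_\infty\leq\theta. \]
\end{assumption}

The laws of the blocks are otherwise arbitrary, and $G$ itself may have short cycles.

\begin{example}[One copy]\label{ex:profile}
Let $P_L$ and $P_R$ be the orthogonal projections of $\C^{\mathcal E}$ onto the functions that are constant on left stars and on right stars. If $\K=\mathrm U$ and the blocks are Haar distributed, the entries of $V_s$ are centered and uncorrelated, with variance profile $\eta=(P_LP_R)^J$. For $a=b=1$, Assumption \ref{a:mean} then reads $s_2(\eta)\leq1/\sqrt{2d-1}$. This is the counterpart of the condition $s_2(\eta)=O(1/\sqrt d)$ in \cite{LY}.
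\end{example}

The rest of this section proves the following estimate.

\begin{theorem}\label{th:main}
Let $p\in\C[\F_d]$. There are constants $C,n_0$, depending only on $d,J,\mathbf c,p$, with the following property. If $n\geq n_0$, $T=a+b\geq1$, and Assumptions \ref{a:indep}, \ref{a:girth} and \ref{a:mean} hold, then for every integer $h\geq1$,
\begin{equation}\label{eq:moment}
\E\,\|p_{a,b}(U)\|_{2h}^{2h}\leq n^T\,\|\lambda(p)\|^{2h}\exp\left(C\sqrt h\left[\log(2h)+T^2\Big(1+\frac h{\log n}\Big)^2\right]\right).
\end{equation}
Moreover,
\begin{equation}\label{eq:tail}
\mathbb P\left(\|p_{a,b}(U)\|_\infty\leq\|\lambda(p)\|\exp\Big(\frac{CT^2}{(\log n)^{1/5}}\Big)\right)\geq1-\frac1{n^3}.
\end{equation}
\end{theorem}

\subsection{Two estimates on the free group} \label{sec:words} \hfill\vspace{0.1cm}

We identify the elements of $\F_d$ with reduced words in the letters $g_s^{\pm1}$. The first lemma bounds the coefficients of a power by a product of square-summable weights.

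\begin{lemma}\label{lem:factor}
Let $q\in\C[\F_d]$ be supported in the ball $\mathcal B$ of radius $D$ around the identity $e$, and let $h\geq1$. There is a function $\omega:\F_d\to[0,\infty)$ with
\[ \sum_u\omega(u)^2\leq\Omega:=4(h+1)^2|\mathcal B|^4 \]
such that, whenever a reduced word $w$ is the concatenation of non-empty words $u_1,\ldots,u_m$,
\[ |q^h(w)|\leq\|\lambda(q)\|^h\prod_{j=1}^m\omega(u_j). \]
\end{lemma}

\begin{proof}
We may assume that $\|\lambda(q)\|=1$. The matrix $A(x,y)=q(x^{-1}y)$ is then a contraction on $\ell^2(\F_d)$, invariant under left translations. The coefficient $q^h(w)=A^h(e,w)$ is a weighted sum over the paths from $e$ to $w$ that make $h$ jumps, each of length at most $D$ in the Cayley tree. The matrix $H_i=(\mathbf 1_{\mathcal B^c}A)^i\mathbf 1_{\mathcal B}$ is also a contraction, and $H_i(x,z)$ is the weight of the paths from $x$ whose first visit to $\mathcal B$ occurs at time $i$ and at the point $z$. Set
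\[ \omega(u)=\sum_{i=0}^h\sum_{z\in\mathcal B}\Big(\big|A^i(u^{-1}z,e)\big|+\sum_{z'\in\mathcal B}\big|H_i(u^{-1}z,z')\big|\Big). \]
The columns of a contraction have norm at most $1$, so $\omega$ has $\ell^2$ norm at most $2(h+1)|\mathcal B|^2$.

Let $v_j=u_1\cdots u_j$ and $v_0=e$. For $1\leq j<m$, every path from a point $x\in v_{j-1}\mathcal B$ to $w$ visits $v_j\mathcal B$. Indeed, if $x\notin v_j\mathcal B$, the geodesic from $x$ to $v_{j-1}$ avoids $v_j$. Hence $v_j$ separates $x$ from $w$, and some jump has to reach or cross $v_j$.

We may thus cut each path from $e$ to $w$ at its first visit to $v_1\mathcal B$, then at its first visit to $v_2\mathcal B$ from that time on, and so forth. By translation invariance,
\[ q^h(w)=\sum_{i_1+\cdots+i_m=h}\ \sum_{z_1,\ldots,z_{m-1}\in\mathcal B}\Big(\prod_{j=1}^{m-1}H_{i_j}(u_j^{-1}z_{j-1},z_j)\Big)A^{i_m}(u_m^{-1}z_{m-1},e), \]
where $z_0=e$. The right-hand side has modulus at most $\prod_j\omega(u_j)$.
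\end{proof}

Now fix an integer $r\geq1$. Given a reduced word $w=w_1\cdots w_\ell$ with $\ell\geq1$, cut $[\ell]$ into $m=\lceil\ell/r\rceil$ consecutive intervals $C_1,\ldots,C_m$, all of length $r$ except possibly the last. We call them \emph{windows}, and we let $u_j$ be the subword of $w$ in $C_j$.

A window $C$ is \emph{repeated} if there is a map $\phi:C\to[\ell]$ of one of the following two kinds:
\begin{itemize}
\item $\phi(i)=i+c$ with $c\neq0$, and $w_{\phi(i)}=w_i$ for all $i\in C$;
\item $\phi(i)=c-i$, and $w_{\phi(i)}=w_i^{-1}$ for all $i\in C$.
\end{itemize}
Let $\nu(w)$ be the total length of the windows that are not repeated.

\begin{lemma}\label{lem:count}
If $\omega:\F_d\to[0,\infty)$ satisfies $\sum_u\omega(u)^2\leq\Omega$ with $\Omega\geq2$, then
\[ \sum_{|w|=\ell}\theta^{\nu(w)}\prod_{j=1}^m\omega(u_j)\leq\big((2\ell+1)\Omega\big)^m. \]
\end{lemma}

\begin{proof}
For a map of the second kind, $C$ and $\phi(C)$ are disjoint. Otherwise $\phi$ would reverse the interval $C\cap\phi(C)$, and in its middle we would find $w_i=w_i^{-1}$ or $w_{i+1}=w_i^{-1}$. Hence, for both kinds, either $\phi(i)<i$ on all of $C$ or $\phi(i)>i$ on all of $C$.

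For each word, record which windows are repeated, together with one map $\phi$ for each of them. There are at most $(2\ell+1)^m$ records. Fix one, and let $\mathcal W$ be the set of words having this record. Split $[m]$ into $S_-$, $S_+$ and $S_0$, according to whether the window is repeated with $\phi(i)<i$, repeated with $\phi(i)>i$, or not repeated. By the Cauchy--Schwarz inequality, the contribution of $\mathcal W$ is at most
\[ \Big(\sum_{w\in\mathcal W}\ \prod_{j\in S_+\cup S_0}\omega(u_j)^2\Big)^{1/2}\Big(\sum_{w\in\mathcal W}\ \prod_{j\in S_-}\omega(u_j)^2\prod_{j\in S_0}\theta^{2|u_j|}\Big)^{1/2}. \]
Reading from left to right, we see that $w\in\mathcal W$ is determined by $(u_j)_{j\in S_+\cup S_0}$. So the first sum is at most $\Omega^{|S_+|+|S_0|}$. Reading from right to left, $w$ is also determined by $(u_j)_{j\in S_-\cup S_0}$. Since
\[ \sum_{|u|=k}\theta^{2k}=\frac{2d}{2d-1}\leq\Omega\qquad\text{for all }k\geq1, \]
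the second sum is at most $\Omega^{|S_-|+|S_0|}$. Each record therefore contributes at most $\Omega^m$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}} \label{sec:proof} \hfill\vspace{0.1cm}

We first express matrix entries as sums over walks in the network. Expanding \eqref{eq:model} gives
\[ U_s(x,y)=\sum\prod_{j=1}^{2J}B_{s,j}(e_{j-1},e_j), \]
where the sum is over the sequences of edges $e_0=\alpha_s(x),e_1,\ldots,e_{2J}=\beta_s(y)$ in which $e_{j-1}$ and $e_j$ share a vertex $v_j$, on the left for odd $j$ and on the right for even $j$. Such a sequence defines a walk
\[ x,\ v_1,\ \ldots,\ v_{2J},\ y \]
of length $2J+1$ in the network. It enters $G_s$ by a link to a left vertex, follows $e_1,\ldots,e_{2J-1}$, and leaves by a link from a right vertex. We call this walk a \emph{step} with letter $g_s$, and we call the corresponding product its \emph{amplitude}. The reversed walk is a step with letter $g_s^{-1}$, and has the conjugate amplitude. An amplitude has modulus at most $1$, and depends only on the blocks at the vertices of $G_s$ that the step visits.

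A \emph{trajectory} reading $w=w_1\cdots w_\ell$ is a concatenation of steps with letters $w_1,\ldots,w_\ell$. Its $i$-th step is said to occur at time $i$. Given $T$ trajectories reading $w$, we call a time $i$ \emph{isolated} if no vertex of $G_1\cup\cdots\cup G_d$ visited by one of them at time $i$ is visited by any of them at another time. Set
\[ \ell_0=\Big\lfloor\frac{\mathbf c\log n}{4J+3}\Big\rfloor,\qquad Q_\ell=T\Big\lceil\frac\ell{\ell_0}\Big\rceil, \]
and take $n$ large enough that $\ell_0\geq1$. The next lemma is the only place where the girth is used.

\begin{lemma}\label{lem:isolated}
Suppose that Assumption \ref{a:girth} holds. For any $T$ trajectories reading a reduced word $w$ of length $\ell$, at most $2Q_\ell^2$ of the non-repeated windows of $w$ contain a time that is not isolated.
\end{lemma}

\begin{proof}
Cut the trajectories into $Q_\ell$ pieces in total, each made of at most $\ell_0$ consecutive steps. Consider an ordered pair $(P,P')$ of pieces, possibly equal. Their union has fewer than $\mathbf c\log n$ edges, so none of its cycles contains a link. Contracting all its edges other than links therefore produces a forest.

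In this forest, a step becomes a walk from a site to a contracted vertex and then to a site, along two different links. Two consecutive steps use different links at their common site, because $w$ is reduced. So $P$ and $P'$ become non-backtracking walks in a forest, that is, simple paths. Their intersection is then empty or a path.

It follows that the pairs of times $(i,i')$ at which $P$ and $P'$ visit the same contracted vertex are the pairs $(i,\phi(i))$, $i\in\mathcal I$, for some interval $\mathcal I=\mathcal I(P,P')$ and some map $\phi(i)=c\pm i$. Suppose that $|\mathcal I|\geq2$. For each $i\in\mathcal I$, the step of $P$ at time $i$ and the step of $P'$ at time $\phi(i)$ then share a link. They cross it in the same direction if the sign is $+$, and in opposite directions otherwise. A directed link determines the letter of any step that uses it, and reversing the direction inverts the letter. Hence $w_{\phi(i)}=w_i^{\pm1}$ on $\mathcal I$, with the same sign as in $\phi$.

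At most $2Q_\ell^2$ windows contain an endpoint of one of the intervals $\mathcal I(P,P')$. Let $C$ be any other window, and suppose that $i\in C$ is not isolated. For some pair of pieces we have $i\in\mathcal I$ and $\phi(i)\neq i$. As $C$ contains no endpoint of $\mathcal I$, we have $C\subset\mathcal I$ and $|\mathcal I|\geq2$. So $C$ is repeated.
\end{proof}

\begin{lemma}\label{lem:word}
Under Assumptions \ref{a:indep}, \ref{a:girth} and \ref{a:mean}, every reduced word $w$ of length $\ell\geq1$ satisfies
\[ \big\|\E\,\sigma(U_w)-\Pi\big\|_\infty\leq3^m\,\theta^{\,\nu(w)-2rQ_\ell^2}. \]
\end{lemma}

\begin{proof}
For each window, define
\[ A_j=\prod_{i\in C_j}\E\,\sigma(U_{w_i}),\qquad N_j=A_j-\Pi,\qquad Y_j=\sigma(U_{u_j})-A_j, \]
with products taken in increasing order. Since $\Pi\sigma(U)=\sigma(U)\Pi=\Pi$ for all $U\in\K(n)$, we have
\[ N_j=\prod_{i\in C_j}\big(\E\,\sigma(U_{w_i})-\Pi\big),\qquad\Pi Y_j=Y_j\Pi=0, \]
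and
\[ \sigma(U_w)-\Pi=\prod_{j=1}^m(N_j+Y_j)=\sum_{S\subset[m]}X_S. \]
Here $X_S$ is the product having the factor $Y_j$ for $j\in S$ and the factor $N_j$ for $j\notin S$. By Assumption \ref{a:mean}, $\|N_j\|_\infty\leq\theta^{|C_j|}$, and clearly $\|Y_j\|_\infty\leq2$. Thus
\begin{equation}\label{eq:XS}
\|X_S\|_\infty\leq2^{|S|}\,\theta^{\sum_{j\notin S}|C_j|}.
\end{equation}

We claim that $\E X_S=0$ if $S$ contains the indices of more than $2Q_\ell^2$ non-repeated windows. We have $N_j=A_j(I-\Pi)$, and $I-\Pi$ commutes with all factors and is absorbed by any $Y_j$. As $S\neq\emptyset$, we may therefore replace every $N_j$ by $A_j$ in $X_S$. Each entry of $X_S$ is then a sum, over $T$-tuples of trajectories reading $w$ with prescribed endpoints, of the quantities
\begin{equation}\label{eq:term}
\prod_{j\notin S}\Big(\prod_{i\in C_j}\E\xi_i\Big)\ \prod_{j\in S}\Big(\prod_{i\in C_j}\xi_i-\prod_{i\in C_j}\E\xi_i\Big),
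\end{equation}
where $\xi_i$ is the product of the $T$ amplitudes at time $i$, the last $b$ of them being conjugated.

Fix such a tuple. By Lemma \ref{lem:isolated}, there is $j\in S$ such that all times in $C_j$ are isolated. By Assumption \ref{a:indep}, the variables $\xi_i$, $i\in C_j$, are independent of each other and of $(\xi_i)_{i\notin C_j}$. The $j$-th factor in \eqref{eq:term} is thus centered and independent of the other factors. This proves the claim.

Every remaining set $S$ satisfies $\sum_{j\notin S}|C_j|\geq\nu(w)-2rQ_\ell^2$. We conclude by summing \eqref{eq:XS}, since $\sum_S2^{|S|}=3^m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We may assume that $p\neq0$. Let $q=p^*p$, which is supported in a ball of some radius $D\geq1$ and satisfies $\|\lambda(q)\|=\|\lambda(p)\|^2$. We have
\begin{equation}\label{eq:trace}
\|p_{a,b}(U)\|_{2h}^{2h}=\sum_{|w|\leq Dh}q^h(w)\tr\big(\sigma(U_w)-\Pi\big).
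\end{equation}
Choose $r=\lceil\sqrt{Dh}\rceil$, so that each word in this sum has at most $r$ windows, and write $Q=Q_{Dh}$. The empty word contributes at most $n^T\|\lambda(p)\|^{2h}$. For the other words, bound the trace of the expectation by $n^T$ times its operator norm, and apply Lemmas \ref{lem:word}, \ref{lem:factor} and \ref{lem:count}. This gives
\[ \E\,\|p_{a,b}(U)\|_{2h}^{2h}\leq n^T\,\|\lambda(p)\|^{2h}\,(Dh+1)\,\big(3(2Dh+1)\Omega\big)^r\,(2d-1)^{rQ^2}. \]
Since $r=O(\sqrt h)$, $\Omega=O(h^2)$ and $Q=O(T(1+h/\log n))$, we obtain \eqref{eq:moment}.

For $h=\lceil(\log n)^{6/5}\rceil$, the right-hand side of \eqref{eq:moment} is at most $\|\lambda(p)\|^{2h}n^{O(T^2)}$. Markov's inequality then yields \eqref{eq:tail}, after increasing $C$.
\end{proof}

\section{Implications for tensor product expanders} \label{sec:application}

\subsection{Starting from any classical expander} \hfill\vspace{0.1cm}

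With $P_L,P_R$ as in Example \ref{ex:profile}, set $s_2(G)=s_2(P_LP_R)$. This is the second singular value of the normalized biadjacency matrix of $G$, whose entry $(u,v)$ is the number of edges between $u$ and $v$ divided by $\sqrt{\deg u\deg v}$. We say that $G$ is a \emph{$(\Delta,\gamma)$-expander} if its degrees lie between $2$ and $\Delta$ and $s_2(G)\leq1-\gamma$. The bipartite double cover of a regular graph with two-sided normalized spectral gap $\gamma$ is an example.

If the blocks of a left layer $B$ are independent and Haar distributed, then $\E\,\sigma(B)$ is the orthogonal projection $\Pi_L$ onto the vectors fixed by all left layers. Define $\Pi_R$ similarly. We first show that the angle between these two projections is bounded below by a constant that does not depend on $T$.

\begin{lemma}\label{lem:gap}
For all $\Delta\geq2$ and $\gamma>0$, there are $c>0$ and $n_0$ such that, for every $(\Delta,\gamma)$-expander with $n\geq n_0$ edges and all $a,b$ with $1\leq a+b\leq\sqrt{\log n}$,
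\[ \|\Pi_L\Pi_R-\Pi\|_\infty\leq1-c. \]
\end{lemma}

The proof uses two known results.
\begin{itemize}
\item \emph{Aldous' spectral gap conjecture}, proved in \cite{CLR}. Given weights $c_{ef}\geq0$, consider the element $\sum_{\{e,f\}}c_{ef}(1-(e\,f))$ of the group algebra of the symmetric group of $\mathcal E$, where $(e\,f)$ is a transposition. Let $\mu$ be its second smallest eigenvalue on $\C^{\mathcal E}$. Then, in every unitary representation, this element is at least $\mu$ on the orthogonal complement of the invariant vectors.
\item \emph{The detectability lemma}, in the form of \cite{AAV}. Let $P_1,\ldots,P_N$ be orthogonal projections, each commuting with all but at most $\Delta$ of the others, and let $P$ project onto the intersection of their ranges. If $\sum_i(I-P_i)\succeq\mu(I-P)$, then $\|P_1\cdots P_N-P\|_\infty^2\leq(1+\mu/\Delta^2)^{-1}$.
\end{itemize}

\begin{proof}
For a vector $\xi$, set $\delta(\xi)=\|\xi-\Pi_L\xi\|+\|\xi-\Pi_R\xi\|$.

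\emph{Step 1: permutations.} Let $S$ project onto the vectors fixed by all permutations of $\mathcal E$, and let $S_v$ project onto those fixed by the permutations of the star of $v$. Let $S_L$ and $S_R$ be the products of the $S_v$ over the left and the right vertices. Consider
\[ H=\sum_v\ \sum_{\{e,f\}\subset\operatorname{star}(v)}\big(1-(e\,f)\big). \]
On $\C^{\mathcal E}$, the inner sum is the Laplacian of the complete graph on the star of $v$, so $H\succeq2(2I-P_L-P_R)$. On the orthogonal complement of the constants, $P_L+P_R$ has norm at most $1+s_2(G)$. The second smallest eigenvalue of $H$ on $\C^{\mathcal E}$ is thus at least $2\gamma$.

In the representation $\sigma$ we have $1-(e\,f)\preceq2(I-S_v)$ for $e,f\in\operatorname{star}(v)$. By \cite{CLR}, it follows that $\Delta^2\sum_v(I-S_v)\succeq2\gamma(I-S)$. The detectability lemma gives
\[ \|S_LS_R-S\|_\infty\leq\kappa:=(1+2\gamma/\Delta^4)^{-1/2}<1. \]
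This proves the lemma for $\K=\mathrm S$. Assume from now on that $\K$ is $\mathrm U$ or $\mathrm O$. Since $\Pi_L\preceq S_L$ and $\Pi_R\preceq S_R$,
\[ \|\xi-S\xi\|\leq\|(S_LS_R-S)\xi\|+\|\xi-S_LS_R\xi\|\leq\kappa\|\xi-S\xi\|+\delta(\xi). \]

Let $S'$ project onto the vectors fixed by the diagonal matrices in $\K(n)$. These matrices are left layers, so $\|\xi-S'\xi\|\leq\delta(\xi)$. Their group is normalized by the permutations, so $S$ and $S'$ commute. The projection $R=SS'$ therefore satisfies
\begin{equation}\label{eq:monomial}
\|\xi-R\xi\|\leq C_1\delta(\xi),\qquad C_1=1+\frac1{1-\kappa}.
\end{equation}

\emph{Step 2: the range of $R$.} We show that, for large $n$,
\begin{equation}\label{eq:partition}
\|\Pi_L\xi\|\leq0.9\qquad\text{for every unit vector $\xi$ with }R\xi=\xi\text{ and }\Pi\xi=0.
\end{equation}
Call a partition $\pi$ of $[T]$ \emph{admissible} if each part contains equally many of the first $a$ and of the last $b$ indices (when $\K=\mathrm U$), or if each part has even size (when $\K=\mathrm O$). Let $|\pi|$ be its number of parts. Define three vectors indexed by $\mathcal E^T$:
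\begin{itemize}
\item $\zeta_\pi$ is the normalized indicator of the tuples whose pattern of equalities is exactly $\pi$;
\item $\zeta_\pi^+$ is $n^{-|\pi|/2}$ times the indicator of the tuples that are constant on each part;
\item $\zeta_\pi^-$ is the restriction of $\zeta_\pi^+$ to the tuples in which different parts occupy different left stars.
\end{itemize}
The restriction defining $\zeta_\pi^-$ discards at most a fraction $T^2\Delta/n$ of the tuples. So the three vectors are within distance $\varepsilon_n=O(T\sqrt{\Delta/n})$ of each other. The vectors $\zeta_\pi$, for admissible $\pi$, form an orthonormal basis of the range of $R$.

Write $\xi=\sum_\pi c_\pi\zeta_\pi$. If $\pi$ is an admissible pairing, then $\zeta_\pi^+$ is fixed by $\K(n)$, so $|c_\pi|\leq\varepsilon_n$. As there are at most $T^T$ partitions, $\xi$ is within distance $T^T\varepsilon_n=o(1)$ of $\sum c_\pi\zeta_\pi^-$, where the sum is restricted to the admissible $\pi$ having a part of size at least $4$.

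A left layer does not change the left star occupied by each coordinate. Hence the vectors $\Pi_L\zeta_\pi^-$ have disjoint supports, and it suffices to show that $\|\Pi_L\zeta_\pi^-\|^2\leq3/4$ for these $\pi$. The vector $\zeta_\pi^-$ is an orthogonal sum, over the assignments of distinct left vertices $v_A$ to the parts $A$ of $\pi$, of multiples of
\[ \bigotimes_{A\in\pi}\psi_A,\qquad\psi_A=\frac1{\sqrt{\deg v_A}}\sum_{e\in\operatorname{star}(v_A)}\delta_e^{\otimes A}, \]
where $(\delta_e)$ is the canonical basis of $\C^{\mathcal E}$. The projection $\Pi_L$ keeps these summands orthogonal, and acts on each $\psi_A$ by averaging over a Haar distributed $B\in\K(k)$, with $k=\deg v_A\geq2$. If $|A|\geq4$, the squared norm of this average is
\[ \frac1k\sum_{e,f=1}^k\E|B_{ef}|^{|A|}\leq k\,\E|B_{11}|^4\leq\frac3{k+2}\leq\frac34, \]
because $k\,\E|B_{11}|^4$ equals $2/(k+1)$ on $\mathrm U(k)$ and $3/(k+2)$ on $\mathrm O(k)$. Since $\sqrt{3/4}<0.9$, this proves \eqref{eq:partition}.

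\emph{Step 3: conclusion.} Let $\xi$ be a unit vector with $\Pi\xi=0$. Then $\Pi R\xi=0$, and \eqref{eq:monomial} and \eqref{eq:partition} give
\[ 1\leq\delta(\xi)+\|\Pi_L\xi\|\leq(1+C_1)\delta(\xi)+0.9. \]
So $\delta(\xi)\geq c_0:=0.1/(1+C_1)$. If moreover $\Pi_R\xi=\xi$, this means that $\|\Pi_L\xi\|^2\leq1-c_0^2$. Since $\Pi_L\Pi_R-\Pi=\Pi_L(\Pi_R-\Pi)$, the lemma follows.
\end{proof}

Assumption \ref{a:girth} can always be arranged, by a switching argument of the kind that is classical for graphs of large girth.

\begin{lemma}\label{lem:wiring}
Fix $d$ and $\Delta$, and let $\Delta'=2\max(d,\Delta)$. Given a bipartite graph with $n$ edges and degrees at most $\Delta$, with $n$ large enough, one can find in deterministic polynomial time a wiring satisfying Assumption \ref{a:girth} with $\mathbf c=1/(2\log\Delta')$.
\end{lemma}

\begin{proof}
The network has degrees at most $\Delta'$. Let $k=\lfloor\mathbf c\log n\rfloor$, start from any wiring, and let $k_0$ be the length of a shortest cycle containing a site. If $k_0\leq k$, choose a link $xv$ on such a cycle, where $x$ is a site. This link is defined by one of the $2d$ bijections, say $\alpha_s$.

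At most $2\Delta'^{\,k+2}<n$ edges have an endpoint within distance $k$ of $\{x,v\}$. So some link $x'v'$ defined by $\alpha_s$ has both endpoints farther away. Exchange $\alpha_s(x)$ and $\alpha_s(x')$. This replaces the links $xv,x'v'$ by $xv',x'v$.

Consider a cycle containing a new link. Deleting its new links leaves one or two paths of the old network. If one of them joins $\{x,v\}$ to $\{x',v'\}$, the cycle is longer than $k$. Otherwise the paths join $x$ to $v$ and $x'$ to $v'$. Each of them then formed a cycle with a removed link, so the new cycle has length at least $2k_0$.

Thus no cycle of length at most $k_0$ is created, and the number of links lying on a cycle of length $k_0$ decreases. After at most $2dnk$ exchanges, all cycles containing a site are longer than $k$. Each exchange is found by breadth-first search.
\end{proof}

From now on, given $\Delta$, $\gamma$ and $d$, we take the depth $J$ to be the smallest integer with $(1-c)^J\leq\theta/2$, where $c$ comes from Lemma \ref{lem:gap}. Then $J=O(\log d)$. Permutation matrices belong to $\K(n)$, so the wiring does not affect the norm in Assumption \ref{a:mean}. For independent Haar distributed blocks, in the range of Lemma \ref{lem:gap}, we get
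\begin{equation}\label{eq:mean}
\big\|\E\,\sigma(U_s)-\Pi\big\|_\infty=\big\|(\Pi_L\Pi_R-\Pi)^J\big\|_\infty\leq\frac\theta2.
\end{equation}

\begin{theorem}\label{th:random}
Fix $\K\in\{\mathrm U,\mathrm O,\mathrm S\}$, $d,\Delta\geq2$ and $\gamma>0$. Let $G$ be a $(\Delta,\gamma)$-expander with $n$ edges, wired as in Lemma \ref{lem:wiring}, and define $U_1,\ldots,U_d\in\K(n)$ by \eqref{eq:model} with independent Haar distributed blocks. These matrices have at most $d^{C_0}$ non-zero entries per row and column, where $C_0$ depends only on $\Delta,\gamma$. For every $p\in\C[\F_d]$ and $n\geq n_0$, with probability at least $1-1/n^2$,
\[ \|p_{a,b}(U)\|_\infty\leq\Big(1+\frac C{(\log n)^{1/10}}\Big)\|\lambda(p)\|\qquad\text{whenever }1\leq a+b\leq(\log n)^{1/20}, \]
where $C,n_0$ depend only on $d,\Delta,\gamma,p$. Along any sequence of such graphs with strictly increasing $n$, the tuples almost surely converge strongly in every $\sigma_{a,b}$ with $a+b\geq1$.
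\end{theorem}

\begin{proof}
The sparsity is at most $\Delta^{2J}\leq d^{C_0}$. By Lemma \ref{lem:wiring} and \eqref{eq:mean}, Theorem \ref{th:main} applies. The norm bound follows from \eqref{eq:tail} and a union bound over $(a,b)$.

By the Borel--Cantelli lemma, almost surely $\limsup\|p_{a,b}(U)\|_\infty\leq\|\lambda(p)\|$ for all $a,b$ and all $p$ with coefficients in $\mathbb Q(i)$, hence for all $p$. Along any non-principal ultrafilter, $p\mapsto\lim\|p_{a,b}(U)\|_\infty$ thus extends to a non-zero $C^*$-seminorm on the reduced $C^*$-algebra of $\F_d$. This algebra is simple \cite{Powers}, so the seminorm equals its norm.
\end{proof}

\subsection{Removing the randomness} \hfill\vspace{0.1cm}

Because the matrices are sparse, a trace of length $O(\log n)$ is a sum of only polynomially many terms. This makes a logarithmic seed sufficient.

We use the following result of \cite{AGHP}. For all $N,k$ and $\delta>0$, there is a map from seeds of $O(k+\log N+\log(1/\delta))$ bits to strings of $N$ bits such that, for a uniform seed, the law of any $k$ output bits is within $\ell^1$ distance $\delta$ of the uniform law. Each output bit is computable in time polynomial in the length of the seed.

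For the rest of this section, fix $\K$, $d\geq2$, an integer $T_0\geq1$, a finite set $\mathcal P\subset\C[\F_d]$ of non-zero elements with coefficients in $\mathbb Q(i)$, and $\varepsilon>0$. The algorithms and the implicit constants may depend on these data. The property we want is
\begin{equation}\label{eq:good}
\|p_{a,b}(U)\|_\infty\leq(1+\varepsilon)\|\lambda(p)\|\qquad\text{for all }p\in\mathcal P\text{ and }1\leq a+b\leq T_0.
\end{equation}

\begin{lemma}\label{lem:seed}
Fix also $\Delta,\gamma,\mathbf c$. Let $G$ be a $(\Delta,\gamma)$-expander with $n$ edges, $n$ large enough, with a wiring satisfying Assumption \ref{a:girth}. The blocks can be chosen as functions of a seed of $O(\log n)$ bits so that \eqref{eq:good} holds for all but a fraction $1/n$ of the seeds. They belong to a fixed finite set of matrices over $\mathbb Q(i)$, and each block is computable from the seed and its index in time polynomial in $\log n$.
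\end{lemma}

\begin{proof}
Matrices over $\mathbb Q(i)$ are dense in $\K(k)$. By the law of large numbers, there are therefore an integer $m_0$ and, for each $2\leq k\leq\Delta$, a list of $2^{m_0}$ such matrices in $\K(k)$ with the following property. For all $a+b\leq T_0$, the average of $\sigma_{a,b}$ over the list is within $\theta/(4JT_0)$ of its Haar average in operator norm.

Suppose first that the blocks are drawn independently and uniformly from these lists, which uses $O(n)$ bits. For a layer $B$, the matrix $\E\,\sigma(B)$ is block diagonal according to the stars occupied by the $T$ coordinates. Each of its diagonal blocks is a tensor product of at most $T_0$ of the averages above. So $\E\,\sigma(B)$ is within $\theta/(4J)$ of $\Pi_L$ or $\Pi_R$. Together with \eqref{eq:mean}, this gives Assumption \ref{a:mean}.

Let $h=\lceil A\log n\rceil$, with a constant $A$ such that $(1+\varepsilon)^{2h}\geq n^{T_0+3}$. By \eqref{eq:moment}, for $p\in\mathcal P$ and large $n$,
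\begin{equation}\label{eq:independent}
\E\,\|p_{a,b}(U)\|_{2h}^{2h}\leq n^{T_0+1}\|\lambda(p)\|^{2h}.
\end{equation}

Expand the traces in \eqref{eq:trace} over trajectories. Each $\tr\sigma(U_w)$ is a sum of at most $n^{T_0}\Delta^{2JT_0Dh}$ terms of modulus at most $1$, and each term depends on at most $2JT_0Dhm_0=O(\log n)$ bits. Now draw the bits from the generator of \cite{AGHP}, with $k$ equal to this number. The expectation in \eqref{eq:independent} changes by at most
\[ \delta\,\Big(\sum_w|q(w)|\Big)^hn^{T_0}\Delta^{2JT_0Dh}=\delta\,n^{O(1)}. \]
For a suitable $\delta=n^{-O(1)}$, this is at most $\|\lambda(p)\|^{2h}$. The same $D$, $k$ and $\delta$ can be used for all $p\in\mathcal P$, and the seed has length $O(\log n)$. By Markov's inequality, each of the boundedly many conditions in \eqref{eq:good} fails with probability at most $2/n^2$.
\end{proof}

\begin{theorem}\label{th:deterministic}
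For fixed $\K,d,T_0,\mathcal P,\varepsilon$ as above, there is a deterministic algorithm which, given any large enough $n$, runs in time polynomial in $n$ and outputs $U_1,\ldots,U_d\in\K(n)$ satisfying \eqref{eq:good}. Their entries lie in $\mathbb Q(i)$, and at most $d^{C_0}$ are non-zero in each row and column, where $C_0$ is a universal constant.
\end{theorem}

\begin{proof}
We need an expander with exactly $n$ edges. By \cite{Alon}, for every large $m$ one can construct in deterministic polynomial time a $16$-regular graph on $m$ vertices whose non-trivial adjacency eigenvalues have modulus at most $8$. Take $m=\lfloor n/16\rfloor$, pass to the bipartite double cover, and add a matching of $n-16m$ edges between the two sides. The degrees are now $16$ or $17$, and the biadjacency matrix has second singular value at most $9$. Hence $s_2(G)\leq9/16$.

Wire $G$ by Lemma \ref{lem:wiring}, and apply Lemma \ref{lem:seed} with $\varepsilon/2$ in place of $\varepsilon$. For each $p\in\mathcal P$, fix a rational number $\tau_p$ between $(1+\varepsilon/2)\|\lambda(p)\|$ and $(1+\varepsilon)\|\lambda(p)\|$. Run through the polynomially many seeds, and output the first tuple for which all the matrices
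\[ \tau_p^2I-p_{a,b}(U)^*p_{a,b}(U) \]
are positive semidefinite. Such a tuple exists by Lemma \ref{lem:seed}.

The test is exact linear algebra over $\mathbb Q(i)$ in dimension at most $n^{T_0}$. The projection $\Pi_{a,b}$ can be computed exactly too. Indeed, by classical invariant theory its range is spanned by the indicators of the tuples that are constant on the parts of $\pi$, where $\pi$ runs over the admissible pairings (or over all partitions, if $\K=\mathrm S$).
\end{proof}

\begin{corollary}\label{cor:TPE}
Fix $d\geq2$, $t\geq1$ and $\varepsilon>0$. For every large enough $n$, each of the following can be constructed in deterministic time polynomial in $n$.
\begin{enumerate}
\item Unitaries $U_1,\ldots,U_d\in\mathrm U(n)$, with at most $d^{C_0}$ non-zero entries per row and column, such that
\[ \big\|M^{(t)}-\Pi_{t,t}\big\|_\infty\leq\frac{2\sqrt{d-1}}d+\varepsilon, \]
and such that all eigenvalues of $M^{(t)}-\Pi_{t,t}$ have modulus at most $1/\sqrt d+\varepsilon$.
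\item For even $d\geq4$, unitaries with the same sparsity and the same bound on the expansion parameter, for which $\Phi^{(t)}$ is self-adjoint.
\item For even $d\geq4$, permutations $\pi_1,\ldots,\pi_{d/2}$ of $[n]$ whose $d$-regular Schreier graph on $t$-tuples of distinct points has all non-trivial adjacency eigenvalues of modulus at most $2\sqrt{d-1}+\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
We apply Theorem \ref{th:deterministic} with $T_0=2t$ and a smaller $\varepsilon$. For (1), take $\K=\mathrm U$ and $p=(g_1+\cdots+g_d)/d$, so that $p_{t,t}(U)=M^{(t)}-\Pi_{t,t}$. The norm bound follows from \eqref{eq:AO}. Haagerup's inequality \cite{Haagerup} gives $\|\lambda(p^k)\|\leq(k+1)d^{-k/2}$. If we also put $p^k$ in $\mathcal P$, the eigenvalues have modulus at most $(2(k+1))^{1/k}/\sqrt d$, which suffices for a large fixed $k$.

For (2) and (3), use $d/2$ generators and the element $\sum_s(g_s+g_s^{-1})$, whose norm in the regular representation is $2\sqrt{d-1}$ \cite{Kesten}. Take $\K=\mathrm U$ for (2) and $\K=\mathrm S$ for (3). In the latter case, the functions on $t$-tuples of distinct points form a subrepresentation of $\sigma_{t,0}$ whose only invariant vectors are the constants.
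\end{proof}

\subsection{Efficient circuits} \hfill\vspace{0.1cm}

The wiring of Lemma \ref{lem:wiring} need not have a short description. On qubits we can replace it by an algebraic one.

\begin{theorem}\label{th:circuits}
Fix $\K,d,T_0,\mathcal P,\varepsilon$ as above, and let $n=2^N$ with $N$ large enough. From a seed of $O(N)$ bits, one can compute in time polynomial in $N$ quantum circuits that exactly implement matrices $U_1,\ldots,U_d\in\K(n)$. The circuits use a fixed finite set of gates, and ancillas that are returned to their initial state. Property \eqref{eq:good} holds for all but a fraction $1/n$ of the seeds, and a seed for which it holds can be found in deterministic time polynomial in $n$.
\end{theorem}

\begin{proof}
\emph{The graph.} Let $\Gamma(m)$ be the kernel of reduction modulo $m$ in $\mathrm{SL}_2(\Z)$. The group $\Gamma(4)$ is free of rank $5$, and $\Gamma(4)/\Gamma(8)\simeq(\Z/2\Z)^3$. So we can number a free basis $b_1,\ldots,b_5$ in such a way that $\Lambda=\langle b_1,b_2,b_3\rangle$ surjects onto this quotient. For $i\geq2$, squaring maps $\Gamma(2^i)/\Gamma(2^{i+1})$ onto $\Gamma(2^{i+1})/\Gamma(2^{i+2})$. Hence $\Lambda$ surjects onto $\Gamma_j=\Gamma(4)/\Gamma(2^j)$ for every $j\geq3$. The group $\Gamma_j$ has order $2^{3(j-2)}$, and its elements are encoded by three of their four entries.

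Bourgain and Varj\'u \cite{BV} proved that the Cayley graphs of the reductions modulo $m$ of a Zariski dense subgroup of $\mathrm{SL}_2(\Z)$, for a fixed finite generating set, form an expander family as $m$ runs over the integers. This applies to the non-abelian free group $\Lambda$.

Write $n=k|\Gamma_j|$ with $k\in\{4,8,16\}$, and let $a_1,\ldots,a_k$ list each of $1,b_1,b_2,b_3$ equally often. Let both sides of $G$ be $\Gamma_j$, and let the edge $(x,i)\in\Gamma_j\times[k]$ join $x$ to $xa_i$. If $f$ is a unit vector orthogonal to the constants, its image under the normalized biadjacency matrix has squared norm at most
\[ 1-\frac1{16}\sum_{i=1}^3\|f-f(\,\cdot\,b_i)\|^2. \]
By \cite{BV}, $G$ is a $(16,\gamma)$-expander for a universal $\gamma>0$.

\emph{The wiring.} In $\langle b_4,b_5\rangle$, choose elements $c_{s,i},c'_{s,i}$, for $s\in[d]$ and $i\in[k]$, that freely generate a subgroup of rank $2dk$. Index the sites by $\Gamma_j\times[k]$, and set
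\[ \alpha_s(x,i)=(xc_{s,i},\,i),\qquad\beta_s(x,i)=(xc'_{s,i}a_i^{-1},\,i). \]
The site $(x,i)$ is then linked to the left vertex $xc_{s,i}$ and to the right vertex $xc'_{s,i}$ of $G_s$. Label these links by $c_{s,i}$ and $c'_{s,i}$.

Following a cycle that starts at a site, we obtain a product
\[ z_1y_1z_2^{-1}\,z_3y_2z_4^{-1}\cdots z_{2m-1}y_mz_{2m}^{-1} \]
which is trivial in $\Gamma_j$. Here the $z_l$ are the labels of the links and the $y_l$ belong to $\Lambda$. A cycle does not use a link twice. So $z_{2l}\neq z_{2l+1}$, and $z_{2l-1}\neq z_{2l}$ whenever $y_l=1$. The product is therefore non-trivial in the free group $\Gamma(4)$. Being congruent to $I$ modulo $2^j$, it has an entry of modulus at least $2^j-1$. Each edge of the cycle contributes one factor from a fixed finite set of matrices, so the length of the cycle is at least a constant times $j$. This is Assumption \ref{a:girth}.

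\emph{The circuits.} Choose the blocks by Lemma \ref{lem:seed}. The maps $\alpha_s$, $\beta_s$ and $(x,i)\mapsto(xa_i,i)$, and their inverses, are computable in time polynomial in $N$. They thus have reversible circuits of polynomial size. To apply a left layer, compute from $x$ the position of its block in the fixed list, apply that block to the register holding $i$, and erase the position. A right layer is the same operation conjugated by $(x,i)\mapsto(xa_i,i)$. Finally, a good seed is found as in the proof of Theorem \ref{th:deterministic}.
\end{proof}

\section{Summary and open questions} \label{sec:conclusion}

For each fixed number of copies, the limiting operator norms of Haar unitaries are already achieved by sparse unitaries built on an arbitrary bounded-degree expander. The quality of that expander affects the depth and the error terms, but not the limit.

The polynomial growth of the sparsity with $d$ cannot be avoided when $t\geq2$. Suppose that $U_1,\ldots,U_d\in\mathrm U(n)$ have at most $k$ non-zero entries per row, and let $\xi=n^{-1/2}\sum_x\delta_x^{\otimes4}$. Then
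\[ \langle\xi,\sigma_{2,2}(U_s)\xi\rangle=\frac1n\sum_{x,y}|U_s(x,y)|^4\geq\frac1k, \]
whereas the Haar average of the same quantity is $2/(n+1)$. The expansion parameter is thus at least $1/k-2/(n+1)$. Reaching the bound \eqref{eq:AB} requires $k\geq\sqrt d/2$, and permutation matrices with phases give no asymptotic gap at all. We do not know the best exponent.

Our results have three limitations. First, they hold up to an error $\varepsilon$, and the exponent in the running time depends on $d$, $t$ and $\varepsilon$. We therefore do not settle the question of exactly Ramanujan quantum expanders of every degree raised in \cite{Jain}. Second, the circuits of Theorem \ref{th:circuits} depend on a seed. A random seed is good with high probability, but we can certify one only in time polynomial in $n$, rather than in $\log n$. Third, Theorem \ref{th:random} lets the number of copies grow only like a small power of $\log n$, while a power of $n$ is possible for Haar unitaries \cite{MdlS}. The main loss occurs in Lemma \ref{lem:isolated}, which allows every pair of pieces to meet. It would be interesting to know whether unitaries of bounded sparsity remain near-Ramanujan for polynomially many copies.

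\end{document}
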